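# How much constraint promotion can speed up OT error-driven ranking algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error-driven ranking algorithm for Optimality Theory (OT) can respond to an error with demotion alone, or also promote constraints by a total amount $c<1$. Magri (2015, *J. Logic Comput.*) found in simulations that promotion helps on *anti-Pater* data. He left open whether it improves the demotion-only bound of about $n^2/4$ errors for $n$ constraints. This article determines how large the improvement is. For fixed $0<c<1$, the deterministic learner started from zero makes $n^2/4-3cn/(4(1-c))+O(\log^2 n)$ errors before converging, whatever the order of the data. The largest saving over all $c<1$ has order $n^{3/2}$, so the leading term cannot be improved. The proposed explanation of the speed-up, namely that the winner-preferring constraints are all relevant, is then tested on two new families with that property. On one, promotion with $c\ge 2/3$ can slow the learner down. On the other, any fixed $0<c<1$ reduces the errors from quadratic to linear. When each datum has one loser-preferring constraint and boundedly many winner-preferring ones, no such reduction is possible.

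*Keywords*: Optimality Theory, error-driven learning, constraint promotion, lower bounds.

---

A grammar in *Optimality Theory* (OT; [10]) is a ranking of constraints. An *error-driven ranking algorithm* (EDRA) searches for such a ranking by adjusting numerical ranking values after each error. It demotes the constraints responsible for the error, and it may also promote those that favour the correct form ([2, 3, 12]). Too much promotion prevents convergence ([8]). Convergence is efficient if the total promotion per update, called the *calibration constant* $c$, is kept below the unit of demotion ([5]). However, the resulting error bound grows with $c$, so it gives no indication that promotion ever saves errors.

Magri [6, section 5] investigates whether it does. In his simulations, promotion slows the learner on data due to Pater [8] and speeds it up on a mirror-image family, the *anti-Pater* data. He attributes the contrast to whether the winner-preferring constraints are relevant to consistency, and suggests that relevance might yield a better bound for the learner with promotion. For anti-Pater data, he proves that promotion is no worse than demotion alone and leaves a strict improvement open. I know of no later progress on this question. Subsequent work has examined calibration in the learning of variation ([7]) and the best number of errors achievable by arbitrary learners from pairwise comparisons ([1]).

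This article proves the improved bound for anti-Pater data together with a matching lower bound. It also finds the leading term for the other two families in Magri's discussion, and shows that relevance is compatible both with a large slowdown and with a large speed-up. Throughout, ranking values start at zero and each datum has exactly one loser-preferring constraint, as in those three families.

Sections 1 and 2 fix the model and recall the known bounds. Section 3 solves the anti-Pater problem. Section 4 examines the role of relevance. Section 5 gives lower bounds for general data and for the stochastic learner, and Section 6 concludes. The proofs are in the appendices.

## 1 Error-driven ranking on ERC matrices

The training data are described by a matrix of *elementary ranking conditions* (ERCs; [9]). Its columns are the constraints $C_1,\dots,C_n$. Each row marks one constraint with an L (its *loser*) and a non-empty set $W$ of other constraints with W's. The matrix is assumed to be *consistent*: some ranking places a W above the loser in every row.

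The EDRA keeps a ranking value $\theta_k$ for each constraint, initially zero. A row can *fire* when the value of its loser is at least $\max_{h\in W}\theta_h$. Firing is the update (1), where $0\le c<1$. The case $c=0$ is the *demotion-only* learner.

(1) a. Subtract $1$ from the value of the loser.

  b. Add $c/|W|$ to the value of each constraint in $W$.

A *run* is a sequence of firings. Its length $T$ is the number of errors. A run is *complete* if no row can fire at its end. I abbreviate $\gamma=1-c$ and $b=c/2$. Each update lowers the sum of the ranking values by $\gamma$, so

$$\theta_1+\dots+\theta_n=-\gamma T. \tag{2}$$

The three families discussed in [6] have $N=n-1$ rows. In the *diagonal* or *D-matrix* ([11]), row $k$ has a W at $C_k$ and its L at $C_{k+1}$. The *Pater* or *P-matrix* adds a W at $C_{k+2}$, and the *anti-Pater* or *antiP-matrix* adds one at $C_{k-1}$, whenever these constraints exist. For $n=5$, the three matrices are:

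$$
\begin{bmatrix}\mathrm W&\mathrm L&&&\\&\mathrm W&\mathrm L&&\\&&\mathrm W&\mathrm L&\\&&&\mathrm W&\mathrm L\end{bmatrix}\quad
\begin{bmatrix}\mathrm W&\mathrm L&\mathrm W&&\\&\mathrm W&\mathrm L&\mathrm W&\\&&\mathrm W&\mathrm L&\mathrm W\\&&&\mathrm W&\mathrm L\end{bmatrix}\quad
\begin{bmatrix}\mathrm W&\mathrm L&&&\\\mathrm W&\mathrm W&\mathrm L&&\\&\mathrm W&\mathrm W&\mathrm L&\\&&\mathrm W&\mathrm W&\mathrm L\end{bmatrix} \tag{3}
$$

## 2 Review of the known error bounds

If the matrix is consistent with $C_1\gg\dots\gg C_n$, every run satisfies (4) ([5, 12]; see [6, Lemma 1 and Theorem 1]). In particular, every run extends to a complete one.

$$\theta_k\ge-(k-1),\qquad T\le\frac{n(n-1)}{2(1-c)}. \tag{4}$$

The demotion-only learner can be described exactly. Let $U_1$ contain all the constraints, and let $U_{j+1}$ contain the losers of the rows whose W's all lie in $U_j$. These sets are nested, and their differences are the strata of Recursive Constraint Demotion ([12]). The number $D$ of non-empty sets $U_j$ is the *depth* of the matrix. Write $\mu_j$ for the largest ranking value in $U_j$. At the end of a complete run, each member of $U_{j+1}$ lies strictly below some member of $U_j$. Hence, for any $c$,

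$$\mu_1>\mu_2>\dots>\mu_D. \tag{5}$$

When $c=0$, induction on time shows that only members of $U_{j+1}$ can reach the value $-j$. By (5) they all do. Every complete demotion-only run therefore has length

$$T_0=|U_2|+\dots+|U_D|. \tag{6}$$

Thus $D(D-1)/2\le T_0\le nD$, and $T_0$ has order $n^2$ exactly when $D$ has order $n$. For D- and P-matrices, $T_0=n(n-1)/2$. For antiP-matrices, row $k$ fires $\lceil k/2\rceil$ times and $T_0=\lfloor n^2/4\rfloor$. Magri [6, Fact 1] shows that on antiP-matrices, for every $c<1$,¹

$$T\le\lfloor n^2/4\rfloor. \tag{7}$$

The open problem is to determine the *saving* $S=\lfloor n^2/4\rfloor-T$ of a complete run.

> ¹ The bound is written $(n-1)(n+1)/4$ in [6], where the calculation is carried out for odd $n$. The form (7) covers both parities.

## 3 The saving on anti-Pater matrices

Take $n=5$ and $c=1/2$, and fire rows 1 and 3. The ranking vector becomes $(\frac12,-\frac34,\frac14,-1,0)$. This run is complete after two errors, against six for demotion alone. Rows 2 and 4 never fire, because promotions by other rows have satisfied them. I will show that in a large matrix only the last few rows can benefit in this way.

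Following [6, appendix E], let $\alpha_k$ count the firings of row $k$, with $\alpha_k=0$ outside $1\le k\le N$. Put $y_k=-\theta_{k+1}$ for $0\le k\le N$. The update rule gives

$$y_k=\gamma\alpha_k+b\,h_k,\qquad h_k=\begin{cases}2\alpha_k-\alpha_{k+1}-\alpha_{k+2}&\text{if }k\ge1,\\-2\alpha_1-\alpha_2&\text{if }k=0.\end{cases} \tag{8}$$

The *predecessors* of an index $k\ge1$ are those of $k-1$ and $k-2$ which are non-negative. Row $k$ can fire exactly when $y_k\le y_j$ for every predecessor $j$. The following lemma, proved in Appendix A, says that neither $\alpha_k$ nor $y_k$ can rise quickly with $k$. Its first inequality for $j=k-2$ is Magri's.

**Lemma 1**
Throughout any run on an antiP-matrix with $0\le c<1$,

$$\alpha_k\le\alpha_j+1\ \text{ for every predecessor } j \text{ of } k,\qquad y_k\le y_{k-1}+\tfrac32\ \text{ for } 2\le k\le N. \tag{9}$$

In particular, $\alpha_k\le\lceil k/2\rceil$. ■

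At the end of a complete run, call an index $k\ge1$ *stalled* if $\alpha_k\le\alpha_j$ for every predecessor $j$. The index $n$ is always stalled. Let $K$ be the first stalled index. By (9), each earlier row has fired once more than the smaller count among its predecessors, so $\alpha_k=\lceil k/2\rceil$ for $k<K$. The entire saving thus comes from the last $\ell=n-K$ rows.

A stalled row must be satisfied through the term $b\,h_k$ in (8). This forces a later row to stall as well, and the integers $h_k$ must then grow along the rest of the matrix. But $h_k$ measures how fast the counts fall, and counts of size at most $n/2$ cannot fall quickly for long. Appendix B makes this precise.

**Lemma 2**
For $n\ge3$ and $0<c<1$, every complete run on the antiP-matrix satisfies

$$\ell\le\sqrt{6n}+4\qquad\text{and}\qquad \ell\le 7+\frac{2\ln n}{\ln(1/c)}. \tag{10}$$

■

Away from the two ends of the matrix, the $h_k$ therefore alternate between $-1$ and $-2$. There $y_k$ is on average $3c/4$ below $\gamma\lceil k/2\rceil$. Lemma 1 controls the remaining $y_k$, and (2) converts their sum into a number of errors. The calculation, in Appendix C, gives the two main results.

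**Theorem 1**
For $n\ge20$ and $0<c<1$, every complete run on the antiP-matrix has length

$$T=\underbrace{\Big\lfloor\frac{n^2}{4}\Big\rfloor}_{\text{(a)}}-\underbrace{\frac{3c}{4(1-c)}\,n}_{\text{(b)}}+O\!\left(\frac{\log^2n}{(1-c)^3}\right), \tag{12}$$

where the implied constant is absolute. ■

Term (12a) is the demotion-only count and term (12b) is the gain from promotion. The order of the data affects only the remainder. For $c=1/2$ and $n=15,20,25$, term (12b) equals $11.25$, $15$ and $18.75$. The mean savings in Magri's simulations are $8$, $11$ and $15.7$.

Term (12b) diverges as $c$ approaches 1. One might therefore hope to lower the leading term by letting $c$ depend on $n$. The next theorem shows that the gain levels off instead.

**Theorem 2**
For $n\ge20$ and $0<c<1$, the saving of every complete run on the antiP-matrix satisfies

$$\frac n4\cdot\frac{c\sqrt n-12}{(1-c)\sqrt n+12}\ \le\ S\ \le\ \sqrt{3/2}\;n^{3/2}+2n. \tag{13}$$

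If moreover $c\ge24/\sqrt n$, then, with absolute implied constants,

$$S=\Theta\!\left(\min\Big\{\frac{cn}{1-c},\ n^{3/2}\Big\}\right). \tag{14}$$

■

The bound (7) can thus be lowered by an amount of order $n^{3/2}$, by taking $1-c\le n^{-1/2}$. No calibration below 1 and no ordering of the data achieves a larger order.

## 4 Relevance and speed

Call a W *relevant* if erasing it changes the set of consistent rankings. Equivalently, under some consistent ranking it is the only W of its row above the loser. The W's added to the D-matrix in (3) are relevant in the antiP-matrix and irrelevant in the P-matrix. This is the distinction proposed in [6] to explain the simulations.

However, the added W's are not needed for a linear saving. The D-matrix already yields one, with a larger coefficient than (12b).

**Fact 1**
For fixed $0<c<1$, every complete run on the D-matrix has length

$$T=\frac{n(n-1)}2-\frac{c}{1-c}\,n+O(\log^2n). \tag{15}$$

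■

Nor do the irrelevant W's of the P-matrix always affect the leading term. Their effect is a step function of the calibration constant.

**Theorem 3**
For fixed $0<c<1$, every complete run on the P-matrix has length

$$T=m\,\frac{n^2}{2}+O(n\log n),\qquad m=\Big\lfloor\frac{c}{2(1-c)}\Big\rfloor+1. \tag{16}$$

■

Both results are proved in Appendix D. The slowdown factor $m$ equals 1 for $c<2/3$ and jumps at $c=2/3,4/5,6/7,\dots$. For $c=0.5$, $0.7$ and $0.9$ it equals $1$, $2$ and $5$. At $n=25$, Magri reports about $300$, $564$ and $1225$ errors for these calibrations, against $300$ for demotion alone.

To test the proposal directly, I use a construction which makes every W relevant. Take a rooted tree, and let the *level* of a vertex be its distance from the root. For each non-root vertex $v$, with parent $p(v)$, choose a set $E(v)$ of vertices whose levels are at least that of $v$ and none of which is an ancestor of another. The *doubled matrix* has two constraints $v',v''$ for each vertex, and two rows for each non-root vertex:

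$$\begin{aligned}&\text{loser } v',&&W=\{p(v)'\}\cup\{u'':u\in E(v)\};\\&\text{loser } v'',&&W=\{p(v)''\}\cup\{u':u\in E(v)\}.\end{aligned} \tag{17}$$

**Lemma 3**
A doubled matrix is consistent and all its W's are relevant. Its set $U_j$ consists of both copies of the vertices of level at least $j-1$. Hence $T_0$ is twice the sum of the levels. ■

Appendix E proves this lemma and applies it to two trees. The first reproduces the dynamics of the P-matrix. In the second, successive rows along a long path have $1,2,3,\dots$ W's. One firing of each leaves successive constraints at $-1+c/2,\ -1+c/3,\ -1+c/4,\dots$, which are already in the right order.

**Theorem 4**
There are two families of matrices, independent of $c$ and with all W's relevant, which behave as follows for each fixed $0<c<1$.

a. In the first, $n=2s$ and $T_0=s(s-1)$. Some complete run has length $(m+o(1))\,T_0$ as $s\to\infty$, with $m$ as in (16).

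b. In the second, $n=6s+6$ and $T_0\ge5n^2/36$. If $s\ge5/(1-c)$, every run has length at most $3n/(1-c)$. ■

For $c\ge4/5$, the runs in part (a) eventually exceed even the general demotion-only bound $n(n-1)/2$. Relevance alone thus guarantees no advantage for promotion. Part (b) shows that a large advantage is nevertheless possible, for every order of the data.

## 5 Limits on the speed-up

The fast family of Theorem 4b has rows with many W's, and it separates constraints by very small gaps. This section shows that it needs both features. The proofs are in Appendix F.

By (5), a complete run must create at least $D$ distinct ranking values. If the rows have few W's, only a few promotion amounts are available, and it takes many updates to create that many values.

**Theorem 5**
Consider a matrix of depth $D$ with one loser per row, and let $0\le c<1$.

a. Some run has length at least $D-1$.

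b. Suppose every row has at most $w$ W's, and put $\Lambda=\operatorname{lcm}(1,\dots,w)$. Every complete run satisfies the first bound in (18). If $c=p/q$ for integers $p\ge0$ and $q\ge1$, it also satisfies the second.

$$T\ge\frac D4\left(\sqrt{\frac D{2\Lambda}}-1\right),\qquad T\ge\frac{\lfloor D^2/4\rfloor}{2q\Lambda}. \tag{18}$$

■

Suppose that $T_0$ has order $n^2$, so that $D$ has order $n$. By part (a), the linear bound of Theorem 4b has the smallest order that can hold for all runs. By part (b), a bounded number of W's per row forces $\Omega(n^{3/2})$ errors. If in addition $c$ is a fixed rational, promotion gains at most a constant factor.

Small gaps are ruled out by the *stochastic* EDRA ([2]; [6, section 3]), which adds fresh noise to each ranking value before testing a row. With noise uniform on $[-\Delta,\Delta]$, a row can still fire until one of its W's is at least $2\Delta$ above its loser.

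**Theorem 6**
Let the noise values be independent and uniform on $[-\Delta,\Delta]$, with $\Delta>0$. Let the rows be sampled independently and indefinitely from a fixed distribution of full support, and let $0\le c<1$. With probability 1, the total number $T$ of errors satisfies the following.

a. On a matrix of depth $D$ with one loser per row, $T\ge\Delta\lfloor D^2/4\rfloor$.

b. On the antiP-matrix, with $e=\lceil2\Delta/(1-c)\rceil$,

$$\frac{2\Delta}{1-c}\Big\lfloor\frac{n^2}4\Big\rfloor-\frac{3ce}{2(1-c)}\,n\ \le\ T\ \le\ e\Big\lfloor\frac{n^2}4\Big\rfloor, \tag{19}$$

and the upper bound is attained when $c=0$. ■

For fixed $\Delta$, part (a) brings the fast family back to quadratically many errors. Part (b) can reverse the comparison of Section 3. Promotion is slower than demotion alone on large antiP-matrices whenever $2\Delta/(1-c)>\lceil2\Delta\rceil$. If $2\Delta$ is an integer, this holds for every $0<c<1$.

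## 6 Conclusions

The advantage of promotion that Magri observed on anti-Pater matrices holds for every order of the data once $n$ is large. It arises in the last few rows, is linear in $n$ for a fixed calibration, and never exceeds order $n^{3/2}$. The coefficient $1/4$ in his bound is therefore optimal for every $c<1$.

Relevance of the W's does not determine the effect of promotion. Among matrices whose W's are all relevant, promotion can multiply the errors by a factor which grows without bound as $c$ approaches 1, and it can also reduce them from quadratic to linear.

I have not determined the best speed-up for irrational $c$ when rows have boundedly many W's. Theorem 5 leaves a gap there between orders $D^{3/2}$ and $D^2$. Rows with several losers and non-zero initial values also lie outside the present results.

## Appendix A. Invariants on anti-Pater matrices

The first part of the proof follows the method of [6, appendix E].

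**Proof of Lemma 1.** Both inequalities in (9) hold initially. The difference $\alpha_k-\alpha_j$ increases only when row $k$ fires. Just before that happens,

$$\alpha_k-b(\alpha_{k+1}+\alpha_{k+2})=y_k\le y_j\le\alpha_j-b(\alpha_{j+1}+\alpha_{j+2}), \tag{A.1}$$

where the last step is an equality unless $j=0$. By induction on time,

$$\alpha_k-\alpha_j\le b\big[(\alpha_{k+1}-\alpha_{j+1})+(\alpha_{k+2}-\alpha_{j+2})\big]\le c<1 .$$

The integer $\alpha_k-\alpha_j$ is thus at most 0 before the firing and at most 1 after it.

For $k\ge2$, (8) gives $y_k-y_{k-1}=(1+b)\alpha_k-\alpha_{k-1}-b\alpha_{k+2}$. This too increases only when row $k$ fires. It is at most 0 before such a firing, and increases by $1+b\le3/2$. ■

## Appendix B. The number of rows that save errors

All quantities in this appendix refer to the end of a complete run. Every $k\in\{1,\dots,N\}$ then has a predecessor $j$ with $y_k>y_j$. By induction on $k$,

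$$y_k\ge\min\{y_i,y_{i+1}\}\qquad(0\le i<N,\ \ i\le k\le N). \tag{A.2}$$

**Proof of Lemma 2.** *Step 1: growth of $h_k$.* Let $k\le N$ be stalled, and take a predecessor $j$ with $y_k>y_j$. By (8),

$$b(h_k-h_j)>\gamma(\alpha_j-\alpha_k)\ge0,$$

so $h_k\ge h_j+1$. Moreover $h_j\ge-2$. For $j\ge1$ this follows from (9). For $j=0$ it holds because $\alpha_1,\alpha_2\le1$ and one of them, namely $\alpha_k$, is zero. Thus $h_k\ge-1$.

Suppose that $k+1$ is not stalled. Since $\alpha_k\le\alpha_{k-1}$, (9) forces $\alpha_{k+1}=\alpha_k+1$. Then $h_k=\alpha_k-\alpha_{k+2}-1$. Hence $\alpha_{k+2}\le\alpha_k$, and $k+2$ is stalled. Using $\alpha_{k+3}\le\alpha_{k+2}+1$, we also get

$$h_{k+1}=2\alpha_k+2-\alpha_{k+2}-\alpha_{k+3}\ge2h_k+3\ge h_k+1 .$$

It follows that every $k\in\{K,\dots,N\}$ is stalled or immediately follows a stalled index. In both cases it has a predecessor $j$ with $h_j\ge-2$ and $h_k\ge h_j+1$. Induction on $k$ yields

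$$h_k\ge\lfloor(k-K)/2\rfloor-1\qquad(K\le k\le N). \tag{A.3}$$

*Step 2: the first bound.* The sum of these $h_k$ telescopes, and every count is at most $n/2$. Therefore

$$\frac{\ell(\ell-6)}4\le\sum_{k=K}^Nh_k=2\alpha_K+\alpha_{K+1}\le\frac{3n}2 .$$

This gives $\ell\le3+\sqrt{6n+9}\le4+\sqrt{6n}$.

*Step 3: the second bound.* We may assume $\ell\ge6$. Choose $j\in\{K+4,K+5\}$ with the smaller $y_j$. Then $h_j\ge1$ by (A.3), and $y_k\ge y_j$ for $j\le k\le N$ by (A.2). Put $z_k=y_j/\gamma-\alpha_k$. By (8),

$$z_j=\frac{b\,h_j}{\gamma}\ge\frac c{2\gamma},\qquad z_k-b(z_{k+1}+z_{k+2})=y_j-y_k\le0\quad(j\le k\le N).$$

So from any such $k$ we can advance by one or two positions to an index where $z$ is at least $z_k/c$. Start at $j$ and continue until the index exceeds $N$. This takes at least $(n-j)/2$ steps, and the last value of $z$ is $y_j/\gamma=z_j+\alpha_j$. Hence

$$c^{-(n-j)/2}\le1+\frac{\alpha_j}{z_j}\le1+\frac{n\gamma}c\le\frac nc .$$

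Thus $n-j\le2+2\ln n/\ln(1/c)$. Since $\ell\le n-j+5$, the bound follows. ■

## Appendix C. The number of errors on anti-Pater matrices

The proofs compare the final values $y_k$ with those that (8) gives for the counts $\lceil k/2\rceil$ away from the two ends of the matrix, namely

$$y_k^*=\gamma\lceil k/2\rceil-\begin{cases}c&\text{for even }k,\\c/2&\text{for odd }k.\end{cases}$$

**Proof of Theorem 1.** For $n\ge20$, Lemma 2 gives $K\ge5$. We have $y_k=y^*_k$ for $1\le k\le K-3$, and $y_0=y_0^*-c/2$. Also

$$\sum_{k=0}^Ny_k^*=\gamma\lfloor n^2/4\rfloor-\frac c2\big(n+\lceil n/2\rceil\big),\qquad\sum_{k=0}^Ny_k=\gamma T,$$

the latter by (2). Subtraction gives

$$\gamma S=\frac c2\big(n+\lceil n/2\rceil+1\big)+\sum_{k=K-2}^N(y_k^*-y_k). \tag{A.4}$$

The first term lies between $3cn/4$ and $3c(n+1)/4$. The sum has $\ell+2$ terms. For each of them, (A.2) with $i=K-4$ and the second inequality in (9) give

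$$\frac{\gamma(K-4)}2-c\ \le\ y_k\ \le\ y^*_{K-3}+\frac32(\ell+2). \tag{A.5}$$

In the same range, $y^*_{K-3}-c/2\le y_k^*\le\gamma n/2-c/2$. Each term of the sum therefore lies between $-\frac32(\ell+2)-\frac c2$ and $\frac\gamma2(\ell+4)+\frac c2$. Consequently,

$$-\frac32(\ell+3)^2\ \le\ \gamma S-\frac{3cn}4\ \le\ \frac\gamma2(\ell+4)^2+\frac c2(\ell+4). \tag{A.6}$$

Since $\ln(1/c)\ge\gamma$, Lemma 2 gives $\ell+4=O(\gamma^{-1}\log n)$. Dividing (A.6) by $\gamma$ proves (12). ■

**Proof of Theorem 2.** The saving is the sum of the non-negative terms $\lceil k/2\rceil-\alpha_k$ over the rows. At most $\ell$ of them are non-zero, so $S\le n\ell/2$. With Lemma 2, this proves the upper bound in (13).

For the lower bound, put $Y=\gamma n/2+\frac32(\ell+2)$. By (A.5) and the exact values before it, $y_k\le Y$ for all $k$. Since $\alpha_k=y_k+b(\alpha_{k+1}+\alpha_{k+2})$ for $1\le k\le N$, backward induction gives $\alpha_{n-i}\le iY$. Row $n-i$ thus saves at least $(n-i)/2-iY$ errors. Set $Z=Y+\frac12$ and $x=n/(2Z)<n$. Then

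$$S\ge Z\sum_{i=1}^{\lfloor x\rfloor}(x-i)\ge Z\,\frac{x(x-1)}2=\frac n4(x-1).$$

For $n\ge20$, Lemma 2 gives $2Z=\gamma n+3\ell+7\le\gamma n+12\sqrt n$. This proves the lower bound in (13).

Now let $c\ge24/\sqrt n$. Then (13) gives $S\ge cn/\big(8(\gamma+12/\sqrt n)\big)$. This is at least $cn/(104\gamma)$ if $\gamma\ge1/\sqrt n$, and at least $n^{3/2}/208$ otherwise.

Conversely, $S=O(n^{3/2})$ by (13), and $S=O\big(cn/\gamma+(\ell+4)^2\big)$ by (A.6). By Lemma 2, $(\ell+4)^2$ is $O(n)$ if $c\ge1/2$, and $O(\log^2n)=O(\sqrt n)$ if $c<1/2$. In both cases it is $O(cn)$, which proves (14). ■

## Appendix D. Diagonal and Pater matrices

I keep the notation $\alpha_k$ and $y_k=-\theta_{k+1}$. Implied constants may now depend on $c$, and $n$ is large. In both families $U_j=\{C_j,\dots,C_n\}$. By (5), a complete run therefore ends with $y_0<y_1<\dots<y_N$.

**Proof of Fact 1.** Put $g_k=\alpha_k-\alpha_{k+1}$. On the D-matrix, $y_k=\gamma\alpha_k+cg_k$ and

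$$y_k-y_{k-1}=cg_k-g_{k-1}=(1+c)\alpha_k-\alpha_{k-1}-c\alpha_{k+1}.$$

This difference increases only when row $k$ fires, so it never exceeds 2. Also, every $g_k$ stays at least $-1$. Indeed, $g_{k-1}$ decreases only when row $k$ fires, which by induction requires $g_{k-1}\ge cg_k>-1$. Hence $\alpha_k\le k$.

At the end of the run, $g_k>g_{k-1}/c$ for $1\le k\le N$. Let $K\le N$ be the first index with $g_K\ge0$. If $K<N$, then $g_{K+1}\ge1$ and $c^{-(N-K-1)}\le g_N\le n$. Thus $N-K=O(\log n)$.

For $k<K$, we have $\alpha_k=k$ and $y_k=\gamma k-c$. The later $y_k$ rise by steps between 0 and 2, so each is $\gamma k-c+O(\log n)$. Summing over $k$ and applying (2) gives (15). ■

**Proof of Theorem 3.** On the P-matrix, $y_k=\alpha_k-b(\alpha_{k-1}+\alpha_{k+1})$, except that $y_{N-1}$ has the further term $-b\alpha_N$ because the last row has a single W. Put $d_k=\alpha_k-\alpha_{k-1}$, so that $d_0=0$. Then

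$$\begin{aligned}y_k-y_{k-1}&=d_k-b(d_{k-1}+d_{k+1})\qquad(1\le k\le N-2),\\y_{N-1}-y_{N-2}&=d_{N-1}-b(d_{N-2}+d_N)-b\alpha_N,\\y_N-y_{N-1}&=d_N-bd_{N-1}+c\alpha_N.\end{aligned} \tag{A.7}$$

*Lower bound.* At the end of the run, all these differences are positive. Adding $b$ times the third line to the second gives

$$d_{N-1}>bd_{N-2}+b^2d_{N-1}+b\gamma\alpha_N. \tag{A.8}$$

Let $\nu$ be the least of $d_1,\dots,d_{N-1}$. If $\nu\le0$, then (A.7) or (A.8) at a minimizing index gives $\nu>c\nu$ or $\nu>(b+b^2)\nu$. Both are impossible, so $\nu\ge1$.

The third line of (A.7) now gives $(1+c)\alpha_N>\alpha_{N-1}\ge N-1$. By (A.8), $d_{N-1}>b\gamma(N-1)/2\ge m$ for large $n$.

The integer sequence $f_k=\min\{d_k,m\}$ is concave on $0\le k\le N-1$. Concavity is immediate at an interior index with $d_k\ge m$. At any other interior index, $d_k\le m-1\le c/(2\gamma)$, and so

$$d_{k-1}+d_{k+1}<2d_k/c=2d_k+2\gamma d_k/c\le2d_k+1 .$$

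Since $f_0=0$ and $f_{N-1}=m$, concavity forces $f_k$ to rise by at least 1 per step until it reaches $m$, and then to stay there. Hence $\alpha_k\ge m(k-m)$ for $k<N$, and $T\ge mn^2/2-O(n)$.

*Upper bound.* I compare the $d_k$ with a fixed sequence, in the manner of the least action principle for sandpiles ([4]). Set $u_k=m$ for $k\le k_0$, and $u_{k+1}=u_k+\lfloor u_k/m\rfloor$ for $k\ge k_0$. Beyond $k_0$, each step multiplies $u_k$ by at least $1+1/(2m)$. We can therefore choose $k_0\le N-2$ with $N-k_0=O(\log n)$ and $u_{N-1}\ge n^2/\gamma$. Since $m>c/(2\gamma)$,

$$b(u_{k-1}+u_{k+1})\le b(2+1/m)\,u_k<u_k .$$

I claim that $d_k\le u_k$ throughout the run for $0\le k\le N-1$. This is clear for $k=0$, and it follows from (4) for $k=N-1$. Any other $d_k$ increases only when row $k$ fires. By (A.7) and induction on time, this requires $d_k\le b(u_{k-1}+u_{k+1})<u_k$. As both $d_k$ and $u_k$ are integers, the claim survives the firing.

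At the end of the run, for $k<k_0$ we thus have

$$y_k=\gamma\alpha_k+b(d_k-d_{k+1})\le\gamma mk+m .$$

Each of the remaining $O(\log n)$ values $y_k$ is at most $n$, by (4). Now (2) gives $T\le mn^2/2+O(n\log n)$. ■

## Appendix E. Matrices whose W's are all relevant

**Proof of Lemma 3.** Rank the whole first copy by level, followed by the second copy by level. This ranking is consistent, and $p(v)'$ is the only W above the loser in the row of $v'$.

Next let $u\in E(v)$. Rank first the second copy of the path from the root to $u$, then $v'$, then everything else by level. Every loser other than $v'$ is below its parent. In the row of $v'$, the only W above the loser is $u''$. By symmetry between the copies, all W's are relevant.

Finally, in every row the parent has the smallest level among the W's. Induction on $j$ gives the description of $U_j$, and (6) gives $T_0$. ■

**Proof of Theorem 4a.** Take a path $v_1,\dots,v_s$ rooted at $v_1$. Put $E(v_k)=\{v_{k+1}\}$ for $2\le k<s$, and $E(v_s)=\emptyset$. By Lemma 3, $T_0=s(s-1)$.

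Take a complete run on the P-matrix with $s$ constraints. Whenever it fires row $k$, fire the rows of $v'_{k+1}$ and $v''_{k+1}$. These two rows involve disjoint sets of constraints, so neither firing interferes with the other. After each pair, both copies carry the ranking vector of the P-run. The result is a complete run of twice the length, and Theorem 3 applies. ■

**Proof of Theorem 4b.** Take a path $a_1,\dots,a_{s+3}$ rooted at $a_1$, and attach leaves $x_1,\dots,x_{2s}$ to $a_{s+3}$. Put $E(a_{k+1})=\{x_1,\dots,x_{k-1}\}$ for $1\le k\le s$. For every other non-root vertex, let $E$ contain all the leaves. The row of $a_{k+1}$ thus has $k$ W's for $k\le s$, and all other rows have $2s+1$. We have $n=6s+6$ and, by Lemma 3,

$$T_0=(s+3)(5s+2)\ge5n^2/36 .$$

I omit the primes, since each statement below applies to both copies. The claim is that the rows of $a_2,\dots,a_{s+1}$ fire at most once each, and the row of $a_{s+2}$ at most twice. Suppose this has held for the first $t$ updates.

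So far, $a_1$ has stayed at or above $0$, the constraints $a_2,\dots,a_{s+1}$ at or above $-1$, and $a_{s+2}$ at or above $-2$. A constraint is demoted only when it is at least as high as its parent. Hence $a_{s+3}$ has stayed at or above $-3$, and the leaves at or above $-4$. By (2),

$$\gamma t\le2(s+2+3+8s)=18s+10. \tag{A.9}$$

The total promotion received by $a_{s+3}$ is at most $ct/(2s+1)\le10c/\gamma$. Its row has therefore fired at most $3+10c/\gamma\le10/\gamma\le2s$ times. No other row promotes $a_{s+2}$, so $a_{s+2}$ has received total promotion less than 1. If the row of $a_{s+2}$ has fired twice, then $\theta(a_{s+2})<-1\le\theta(a_{s+1})$, and it cannot fire next.

Now suppose that the row of $a_{k+1}$ has fired once, where $k\le s$. Then $\theta(a_k)\ge-1+c/k$. The total promotion received by $a_{k+1}$ is at most $c/(k+1)$ if $k<s$, and at most $2c/(2s+1)$ if $k=s$. Both amounts are less than $c/k$. Hence $\theta(a_{k+1})<\theta(a_k)$, and this row cannot fire next either.

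The claim thus holds after update $t+1$, and so throughout the run. By (A.9), $T\le3n/\gamma$. ■

## Appendix F. General lower bounds and the stochastic learner

I use one elementary observation. If $D$ ranking values are pairwise at least $\sigma$ apart, pairing the $i$-th largest with the $i$-th smallest shows that their absolute values sum to at least $\sigma\lfloor D^2/4\rfloor$. An update increases $\sum_k|\theta_k|$ by at most 2. Therefore

$$T\ge\frac\sigma2\lfloor D^2/4\rfloor. \tag{A.10}$$

**Proof of Theorem 5.** (a) Let $R_j$ be the set of rows whose W's all lie in $U_j$. Proceed in stages $j=D-1,\dots,1$, firing one row of $R_j$ at stage $j$. To see that this is possible, note that all rows fired earlier belong to $R_{j+1}$. Constraints outside $U_{j+1}$ are thus still at zero. Those in $U_{j+1}\setminus U_{j+2}$, a non-empty set by (5), have not been demoted. The largest current value is therefore attained in $U_{j+1}$. A constraint of $U_{j+1}$ attaining it is the loser of a row in $R_j$, and that row can fire.

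(b) Write $\theta_k=-r_k+c\,t_k/\Lambda$. Here $r_k$ counts the demotions of $C_k$, and $t_k$ is the sum of $\Lambda/|W|$ over the updates in which $C_k$ has a W. These are non-negative integers with $\sum_k r_k=T$ and $\sum_k t_k=\Lambda T$.

At most $D/4$ constraints have $r_k>4T/D$, and at most $D/4$ have $t_k>4\Lambda T/D$. By (5), the others exhibit at least $D/2$ distinct pairs $(r_k,t_k)$. Hence

$$\frac D2\le\Big(\frac{4T}D+1\Big)\Big(\frac{4\Lambda T}D+1\Big)\le\Lambda\Big(\frac{4T}D+1\Big)^2,$$

which is the first bound in (18). If $c=p/q$, all ranking values are multiples of $1/(q\Lambda)$. The second bound then follows from (5) and (A.10). ■

**Proof of Theorem 6.** With bounded noise, consistent data and $c<1$, the stochastic EDRA makes finitely many updates ([6, Theorem 2]). Define the *margin* of a row as the largest value among its W's minus the value of its loser. A sampled row fires with positive probability exactly when its margin is below $2\Delta$. So with probability 1, every firing occurs at a margin below $2\Delta$, and every final margin is at least $2\Delta$.

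(a) The final values satisfy $\mu_j-\mu_{j+1}\ge2\Delta$. Apply (A.10).

(b) When row $k$ fires, $y_k<y_j+2\Delta$ for each predecessor $j$. Repeat the argument from (A.1) with the inductive hypothesis that a count exceeds that of a predecessor by at most $e$. Just before the firing, it gives

$$\alpha_k-\alpha_j<2\Delta+ce\le e,$$

so the hypothesis is preserved. Hence $\alpha_k\le e\lceil k/2\rceil$, which is the upper bound in (19).

It also follows that $y_0\ge-3ce/2$. The final margins give $y_k\ge y_0+2\Delta\lceil k/2\rceil$. Summing over $k$ and applying (2) yields the lower bound in (19).

If $c=0$, the margins are integers, so the final ones are at least $e$. Then $\alpha_k=y_k\ge e\lceil k/2\rceil$, and the upper bound is attained. ■
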